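# A Conditional Mean Perspective on the Probability Bound of Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the probability bound of Chen, Sim and Sun. The bound concerns a linear constraint whose data depend affinely on independent, bounded, zero mean random variables. If a solution is robust against the uncertainty set of budget $\Omega$ built from their supports and their forward and backward deviations, in a norm no larger than the Euclidean norm, then it violates the constraint with probability at most $\exp(-\Omega^2/2)$. We test the robust constraint at a single point, the mean of the uncertainty given that a violation occurs, and apply Jensen's inequality. The proof uses no duality, no separation theorem and no preliminary lemma. We also recover the conic form of the robust counterpart and the resulting safe approximation of chance constrained stochastic linear programs.

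## 1 Introduction

A robust solution is required to be feasible only on an uncertainty set, and the random data may seldom fall in that set. Ben-Tal and Nemirovski [2] and Bertsimas and Sim [5] showed that, for suitable sets and independent, bounded, symmetric perturbations, such a solution is nevertheless feasible with high probability. Chen, Sim and Sun [8] removed the symmetry assumption by means of forward and backward deviations. Their main theorem [8, Theorem 5] bounds the probability of violation by $\exp(-\Omega^2/2)$, where the uncertainty set is an asymmetric ball of radius $\Omega$ intersected with the support box.

The difficulty lies in the intersection. The box makes the uncertainty set smaller and admits more solutions, yet the bound must stay the same. The standard proof, found in [8] and in Ben-Tal, El Ghaoui and Nemirovski [1, Chapter 2], has two parts.

(a) Strong duality splits the uncertain term into one piece charged to the box and another charged to the ball. The worst case of the second piece is then expressed through a dual norm.

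(b) The first piece is bounded for every realization, and the second is bounded by an exponential moment inequality.

The later frameworks of Bertsimas, Gupta and Kallus [4] and Bertsimas, den Hertog and Pauphilet [3] also work on the dual side, through the support function of the uncertainty set.

We show that part (a) can be dropped. The average of the violating realizations still lies in the box and still violates the constraint, so it must lie outside the ball. An event that moves the mean so far has small probability. This gives us two things.

1. We prove the theorem of [8] at full strength, directly from the definitions. The proof gives a strict inequality and does not use the assumption in [8] that the norm is invariant under changes of sign.

2. Under the same model of uncertainty, we derive the approximation of stochastic programs in [8, Theorem 7], again without strong duality. For completeness, we also prove the exact conic reformulation [8, Theorem 2]. Neither probability guarantee depends on its exactness.

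The probabilistic device is classical. Conditioning on the event to be bounded, and using convexity to locate the resulting average, is the idea behind the bound of Csiszár [9] for convex sets of distributions. For random signs, the estimate that we use for the conditional mean is the level-one inequality, or Chang's lemma (Talagrand [14], Chang [6], and, with the same constant, Impagliazzo, Moore and Russell [11]). Tail averages have also been linked to uncertainty sets through conditional value-at-risk, for instance by Chen, Sim, Sun and Teo [7]. Our contribution is the observation that one conditional mean replaces the whole duality argument of [8]. We are not aware of an earlier proof of their theorem along these lines.

Section 2 describes the model. Section 3 proves the bound and compares the proof with earlier ones. Section 4 treats stochastic programs, and Section 5 concludes.

**Notations** A tilde marks a random quantity, bold letters stand for vectors and matrices, and a prime denotes transposition. Inequalities between vectors hold componentwise. Results of [8] are numbered as in its revision of May 2006.

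## 2 The Uncertain Constraint and Its Robust Counterpart

We study the constraint $\boldsymbol a(\tilde{\boldsymbol z})'\boldsymbol x\le b(\tilde{\boldsymbol z})$, where

$$
(\boldsymbol a(\boldsymbol z),b(\boldsymbol z))=(\boldsymbol a^0,b^0)+\sum_{j=1}^N(\boldsymbol{\Delta a}^j,\Delta b^j)z_j .
$$

The assumptions on $\tilde{\boldsymbol z}$ are those of [8].

**Model of Data Uncertainty, U:**

The variables $\tilde z_1,\dots,\tilde z_N$ are independent and have mean zero. The vector $\tilde{\boldsymbol z}$ takes values in a box $\mathcal B=\{\boldsymbol z:-\underline{\boldsymbol z}\le \boldsymbol z\le\bar{\boldsymbol z}\}$ with $\underline z_j,\bar z_j>0$. For each $j$, we are given $p_j,q_j>0$ such that

$$
\mathrm E\big(e^{\theta\tilde z_j}\big)\le
\begin{cases}
\exp(p_j^2\theta^2/2)&\text{for all }\theta\ge0,\\
\exp(q_j^2\theta^2/2)&\text{for all }\theta\le0.
\end{cases}
\tag{1}
$$

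The substitutions $\theta=\phi/p_j$ and $\theta=-\phi/q_j$ turn (1) into the conditions that define forward and backward deviations in [8, Eqs. (17) and (18)].

Let $\boldsymbol P=\mathrm{diag}(p_1,\dots,p_N)$ and $\boldsymbol Q=\mathrm{diag}(q_1,\dots,q_N)$, and fix a norm satisfying

$$
\|\boldsymbol u\|\le\|\boldsymbol u\|_2\qquad\forall \boldsymbol u\in\Re^N. \tag{2}
$$

For a budget $\Omega\ge0$, define

$$
\mathcal Z_\Omega=\mathcal B\cap\left\{\boldsymbol v-\boldsymbol w\ :\ \boldsymbol v,\boldsymbol w\ge\boldsymbol 0,\ \|\boldsymbol P^{-1}\boldsymbol v+\boldsymbol Q^{-1}\boldsymbol w\|\le\Omega\right\}.
$$

The robust counterpart is

$$
\boldsymbol a(\boldsymbol z)'\boldsymbol x\le b(\boldsymbol z)\qquad\forall \boldsymbol z\in\mathcal Z_\Omega. \tag{3}
$$

The image of $\mathcal Z_\Omega$ under $\boldsymbol z\mapsto(\boldsymbol a(\boldsymbol z),b(\boldsymbol z))$ is the set $\mathcal G_\Omega$ of [8, Eq. (14)]. One could instead intersect the images of the box and the ball. That set contains $\mathcal G_\Omega$, so the theorem below covers it as well.

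## 3 The Probability Bound

**Theorem 1** *Assume Model U, let the norm satisfy* (2), *and let $\Omega\ge0$. If $\boldsymbol x$ satisfies* (3), *then*

$$
\mathrm P\big(\boldsymbol a(\tilde{\boldsymbol z})'\boldsymbol x>b(\tilde{\boldsymbol z})\big)<\exp(-\Omega^2/2).
$$

**Proof :** Let $\ell(\boldsymbol z)=\boldsymbol a(\boldsymbol z)'\boldsymbol x-b(\boldsymbol z)$, and let $V$ be the event $\{\ell(\tilde{\boldsymbol z})>0\}$. We may assume $\mathrm P(V)>0$. Define

$$
\boldsymbol\mu=\mathrm E(\tilde{\boldsymbol z}\mid V),\qquad
\sigma_j=\begin{cases}p_j&\text{if }\mu_j\ge0,\\ q_j&\text{if }\mu_j<0,\end{cases}\qquad
\rho=\Big(\sum_{j=1}^N\mu_j^2/\sigma_j^2\Big)^{1/2}.
$$

Averaging preserves the bounds on each coordinate, so $\boldsymbol\mu\in\mathcal B$. Since $\ell$ is affine, $\ell(\boldsymbol\mu)=\mathrm E(\ell(\tilde{\boldsymbol z})\mid V)>0$, so $\boldsymbol\mu\notin\mathcal Z_\Omega$ by (3). Hence the positive and negative parts $\boldsymbol v,\boldsymbol w$ of $\boldsymbol\mu$ fail the norm condition in $\mathcal Z_\Omega$, and (2) gives

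$$
\Omega<\|\boldsymbol P^{-1}\boldsymbol v+\boldsymbol Q^{-1}\boldsymbol w\|\le\|\boldsymbol P^{-1}\boldsymbol v+\boldsymbol Q^{-1}\boldsymbol w\|_2=\rho. \tag{4}
$$

Put $\theta_j=\mu_j/\sigma_j^2$. Then $\theta_j$ has the sign of $\mu_j$, and $\boldsymbol\theta'\boldsymbol\mu=\sum_j\sigma_j^2\theta_j^2=\rho^2$. Using in turn Jensen's inequality, positivity of the exponential, independence and (1), we obtain

$$
\mathrm P(V)\,e^{\rho^2}
\le \mathrm P(V)\,\mathrm E\big(e^{\boldsymbol\theta'\tilde{\boldsymbol z}}\mid V\big)
\le \mathrm E\big(e^{\boldsymbol\theta'\tilde{\boldsymbol z}}\big)
=\prod_{j=1}^N\mathrm E\big(e^{\theta_j\tilde z_j}\big)
\le e^{\rho^2/2}. \tag{5}
$$

Therefore $\mathrm P(V)\le e^{-\rho^2/2}<e^{-\Omega^2/2}$. ■

**Remark 1:** The box enters only through the fact that $\boldsymbol\mu\in\mathcal B$. It can therefore be replaced by any closed convex set that contains $\tilde{\boldsymbol z}$ almost surely. The set may be unbounded, because (1) already makes $\tilde{\boldsymbol z}$ integrable.

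**Remark 2:** The proof also applies to any concave function $\ell:\Re^N\to\Re$ that is nonpositive on $\mathcal Z_\Omega$, since then $\ell(\boldsymbol\mu)\ge\mathrm E(\ell(\tilde{\boldsymbol z})\mid V)>0$. Guarantees for concave constraints were obtained by other means in [3, 4].

### 3.1 Comparison with proofs based on duality

The proof in [8] rests on the following steps.

- It establishes monotonicity and comparison properties of absolute norms and their duals (Proposition 1 there).
- It solves a linear maximization problem over the asymmetric ball (Proposition 3 and Theorem 1).
- It brings in the box by strong Lagrangian duality (Theorem 2).
- It selects optimal multipliers and applies rules for scaling and adding deviations, followed by a tail bound (Theorems 3 and 5).

In the proof above, the first three steps and the multipliers are replaced by the observation that $\boldsymbol\mu\in\mathcal B\setminus\mathcal Z_\Omega$. The remaining work is the line (5). No optimization problem is solved, and no optimizer has to be shown to exist.

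The criterion of [4, Theorem 1] asks that the support function of the uncertainty set dominate the value-at-risk in every direction. Verifying it for $\mathcal Z_\Omega$ amounts to proving the bound in question.

One can avoid the intersection by using only a Euclidean ball inscribed in $\mathcal Z_\Omega$, but this loses the theorem. When $\mathcal B=[-1,1]^N$ and $p_j=q_j=1$, such a ball has radius at most one, so the resulting bound is no better than $e^{-1/2}$, however large $\Omega$ is.

### 3.2 Comparison with Chernoff bounds for convex sets

Another route is to apply a multivariate Chernoff bound to the convex set $\mathcal B\cap\{\ell>0\}$, and then to estimate the Legendre transform of the logarithmic moment generating function on that set. This moves the difficulty into the quoted bound. Such bounds are usually proved with supporting half-spaces or a minimax theorem (see Sullivan and Owhadi [13] for the former), or with relative entropy (see Csiszár [9] and Grünwald, Hao and Balsubramani [10]).

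Csiszár's argument is the closest to ours. We keep its conditioning step. Because (1) lets us write down the exponent $\boldsymbol\theta$ explicitly, we need neither entropy nor the Legendre transform.

## 4 Application to Stochastic Programs with Chance Constraints

For computation, (3) is replaced by a finite system. Let $\|\boldsymbol u\|^*=\max_{\|\boldsymbol g\|\le1}\boldsymbol u'\boldsymbol g$ be the dual norm, and write $d_j=\boldsymbol{\Delta a}^{j\prime}\boldsymbol x-\Delta b^j$. The system of [8, Theorem 2] is

$$
\begin{aligned}
&\boldsymbol a^{0\prime}\boldsymbol x+\Omega h+\boldsymbol r'\bar{\boldsymbol z}+\boldsymbol s'\underline{\boldsymbol z}\le b^0,\qquad \|\boldsymbol u\|^*\le h,\\
&\boldsymbol u\ge \boldsymbol P(\boldsymbol d-\boldsymbol r+\boldsymbol s),\qquad
\boldsymbol u\ge-\boldsymbol Q(\boldsymbol d-\boldsymbol r+\boldsymbol s),\\
&\boldsymbol u,\boldsymbol r,\boldsymbol s\in\Re^N_+,\qquad h\in\Re.
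\end{aligned}
\tag{6}
$$

**Proposition 1** *For any norm and any $\Omega\ge0$, if $(\boldsymbol x,\boldsymbol u,\boldsymbol r,\boldsymbol s,h)$ satisfies* (6), *then $\boldsymbol x$ satisfies* (3).

**Proof :** Let $\boldsymbol z=\boldsymbol v-\boldsymbol w\in\mathcal Z_\Omega$, with $\boldsymbol v,\boldsymbol w$ as in the definition of that set. Then

$$
\begin{aligned}
\boldsymbol d'\boldsymbol z
&=(\boldsymbol d-\boldsymbol r+\boldsymbol s)'(\boldsymbol v-\boldsymbol w)+\boldsymbol r'\boldsymbol z-\boldsymbol s'\boldsymbol z\\
&\le \boldsymbol u'(\boldsymbol P^{-1}\boldsymbol v+\boldsymbol Q^{-1}\boldsymbol w)+\boldsymbol r'\bar{\boldsymbol z}+\boldsymbol s'\underline{\boldsymbol z}\\
&\le\Omega h+\boldsymbol r'\bar{\boldsymbol z}+\boldsymbol s'\underline{\boldsymbol z}
\ \le\ b^0-\boldsymbol a^{0\prime}\boldsymbol x,
\end{aligned}
$$

which is (3). ■

The converse shows that nothing is lost in passing to (6). We do not use it elsewhere.

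**Proposition 2** *For any norm and any $\Omega\ge0$, if $\boldsymbol x$ satisfies* (3), *then* (6) *holds for some $\boldsymbol u,\boldsymbol r,\boldsymbol s,h$.*

Appendix A contains the proof.

Now let $\epsilon_1,\dots,\epsilon_m\in(0,1]$, and consider the two stage problem

$$
\begin{aligned}
Z^*=\inf\quad&\boldsymbol c'\boldsymbol x\\
\text{s.t.}\quad&\mathrm P\big(\boldsymbol a_i(\tilde{\boldsymbol z})'\boldsymbol x+\boldsymbol b_i'\boldsymbol y(\tilde{\boldsymbol z})\le f_i(\tilde{\boldsymbol z})\big)\ge1-\epsilon_i,\qquad i=1,\dots,m.
\end{aligned}
\tag{7}
$$

The variables are $\boldsymbol x\in\Re^n$ and a measurable recourse function $\boldsymbol y:\mathcal B\to\Re^k$. The data are $\boldsymbol a_i(\boldsymbol z)=\boldsymbol a_i^0+\sum_j\boldsymbol{\Delta a}_i^jz_j$ and $f_i(\boldsymbol z)=f_i^0+\sum_j\Delta f_i^jz_j$.

**Theorem 2** *Let the norm satisfy* (2), *let $\Omega_i=\sqrt{-2\ln\epsilon_i}$, and consider*

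$$
\begin{aligned}
Z_r^*=\inf\quad&\boldsymbol c'\boldsymbol x\\
\text{s.t.}\quad&\boldsymbol a_i^{0\prime}\boldsymbol x+\boldsymbol b_i'\boldsymbol y^0+\Omega_ih_i+\boldsymbol r^{i\prime}\bar{\boldsymbol z}+\boldsymbol s^{i\prime}\underline{\boldsymbol z}\le f_i^0&&\forall i,\\
&\|\boldsymbol u^i\|^*\le h_i&&\forall i,\\
&u_j^i\ge p_j\big(\boldsymbol{\Delta a}_i^{j\prime}\boldsymbol x+\boldsymbol b_i'\boldsymbol y^j-\Delta f_i^j-r_j^i+s_j^i\big)&&\forall i,j,\\
&u_j^i\ge-q_j\big(\boldsymbol{\Delta a}_i^{j\prime}\boldsymbol x+\boldsymbol b_i'\boldsymbol y^j-\Delta f_i^j-r_j^i+s_j^i\big)&&\forall i,j,\\
&\boldsymbol u^i,\boldsymbol r^i,\boldsymbol s^i\in\Re_+^N,\quad h_i\in\Re&&\forall i,\\
&\boldsymbol x\in\Re^n,\quad \boldsymbol y^0,\dots,\boldsymbol y^N\in\Re^k.
\end{aligned}
\tag{8}
$$

*For every feasible solution of* (8) *and every distribution in Model U, the vector $\boldsymbol x$ and the linear decision rule $\boldsymbol y(\boldsymbol z)=\boldsymbol y^0+\sum_j\boldsymbol y^jz_j$ are feasible in* (7). *In particular, $Z_r^*\ge Z^*$.*

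**Proof :** Under this rule, the $i$th inequality inside (7) is linear in $(\boldsymbol x,\boldsymbol y^0,\dots,\boldsymbol y^N)$. Its coefficient vector $(\boldsymbol a_i(\boldsymbol z),\boldsymbol b_i,z_1\boldsymbol b_i,\dots,z_N\boldsymbol b_i)$ and its right hand side $f_i(\boldsymbol z)$ are affine in $\boldsymbol z$. The constraints of (8) with index $i$ are exactly the system (6) for this inequality, with budget $\Omega_i$. By Proposition 1 and Theorem 1, the inequality fails with probability less than $\exp(-\Omega_i^2/2)=\epsilon_i$. The two problems have the same objective, so $Z_r^*\ge Z^*$. ■

This is [8, Theorem 7]. For the Euclidean norm, (8) is a second order cone program. The multistage version follows by stacking the recourse decisions in $\boldsymbol y$ and setting to zero those entries of $\boldsymbol y^j$ that belong to decisions made before $\tilde z_j$ is observed. The rule is then nonanticipative, and Theorem 2 applies to it unchanged.

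## 5 Conclusions

Under Model U and the norm condition (2), the guarantee of Chen, Sim and Sun follows from two facts about the average violating realization. It lies in the box but outside the uncertainty set, so its scaled length $\rho$ exceeds $\Omega$. By Jensen's inequality, the event that produces it has probability at most $\exp(-\rho^2/2)$. Strong duality is needed only to show that the conic system describes the robust counterpart exactly.

## A Proof of Proposition 2

Let $\delta=b^0-\boldsymbol a^{0\prime}\boldsymbol x$, so that (3) reads $\boldsymbol d'\boldsymbol z\le\delta$ for all $\boldsymbol z\in\mathcal Z_\Omega$. Since $\boldsymbol 0\in\mathcal Z_\Omega$, we have $\delta\ge0$. If $\Omega=0$, then (6) holds with $\boldsymbol r=\boldsymbol s=\boldsymbol 0$, $u_j=\max\{p_jd_j,-q_jd_j\}$ and $h=\|\boldsymbol u\|^*$.

For $\Omega>0$, we use the standard perturbation argument of convex duality. Define

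$$
\varphi(\boldsymbol\xi,\boldsymbol\alpha,\boldsymbol\beta)=\sup\left\{\boldsymbol d'(\boldsymbol v-\boldsymbol w)\ :\
\begin{array}{l}
\boldsymbol v,\boldsymbol w\ge\boldsymbol 0,\quad\|\boldsymbol P^{-1}\boldsymbol v+\boldsymbol Q^{-1}\boldsymbol w-\boldsymbol\xi\|\le\Omega,\\
\boldsymbol v-\boldsymbol w\le\bar{\boldsymbol z}+\boldsymbol\alpha,\quad \boldsymbol w-\boldsymbol v\le\underline{\boldsymbol z}+\boldsymbol\beta
\end{array}\right\},
$$

with $\sup\emptyset=-\infty$. This function is concave, because the constraints are jointly convex in all the variables. It never equals $+\infty$, because the constraints bound $\boldsymbol v-\boldsymbol w$. It is finite near the origin, where $\boldsymbol v=\boldsymbol w=\boldsymbol 0$ is feasible, and its value at the origin is at most $\delta$.

A concave function with values in $[-\infty,\infty)$ that is finite in a neighborhood of a point has a supergradient there (Rockafellar [12, Theorem 23.4]). Thus there are $\boldsymbol u,\boldsymbol r,\boldsymbol s\in\Re^N$ with

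$$
\varphi(\boldsymbol\xi,\boldsymbol\alpha,\boldsymbol\beta)\le\delta+\boldsymbol u'\boldsymbol\xi+\boldsymbol r'\boldsymbol\alpha+\boldsymbol s'\boldsymbol\beta\qquad\forall \boldsymbol\xi,\boldsymbol\alpha,\boldsymbol\beta. \tag{9}
$$

Take any $\boldsymbol v,\boldsymbol w,\boldsymbol\lambda,\boldsymbol\nu\ge\boldsymbol 0$ and any $\boldsymbol g$ with $\|\boldsymbol g\|\le\Omega$. The pair $(\boldsymbol v,\boldsymbol w)$ is feasible in the definition of $\varphi$ at

$$
\boldsymbol\xi=\boldsymbol P^{-1}\boldsymbol v+\boldsymbol Q^{-1}\boldsymbol w-\boldsymbol g,\qquad
\boldsymbol\alpha=\boldsymbol v-\boldsymbol w-\bar{\boldsymbol z}+\boldsymbol\lambda,\qquad
\boldsymbol\beta=\boldsymbol w-\boldsymbol v-\underline{\boldsymbol z}+\boldsymbol\nu.
$$

At this point the left side of (9) is at least $\boldsymbol d'(\boldsymbol v-\boldsymbol w)$. Writing $\boldsymbol\gamma=\boldsymbol d-\boldsymbol r+\boldsymbol s$ and rearranging, we get

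$$
\boldsymbol u'\boldsymbol g+\boldsymbol r'\bar{\boldsymbol z}+\boldsymbol s'\underline{\boldsymbol z}
\le\delta+(\boldsymbol P^{-1}\boldsymbol u-\boldsymbol\gamma)'\boldsymbol v+(\boldsymbol Q^{-1}\boldsymbol u+\boldsymbol\gamma)'\boldsymbol w+\boldsymbol r'\boldsymbol\lambda+\boldsymbol s'\boldsymbol\nu.
$$

Since $\boldsymbol v,\boldsymbol w,\boldsymbol\lambda,\boldsymbol\nu$ are arbitrary nonnegative vectors, their coefficients are nonnegative. Hence $\boldsymbol u\ge\boldsymbol P\boldsymbol\gamma$, $\boldsymbol u\ge-\boldsymbol Q\boldsymbol\gamma$ and $\boldsymbol r,\boldsymbol s\ge\boldsymbol 0$. The first two inequalities imply $\boldsymbol u\ge\boldsymbol 0$. Setting the four vectors to zero and maximizing over $\boldsymbol g$ yields

$$
\Omega\|\boldsymbol u\|^*+\boldsymbol r'\bar{\boldsymbol z}+\boldsymbol s'\underline{\boldsymbol z}\le\delta.
$$

Thus (6) holds with $h=\|\boldsymbol u\|^*$. ■
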